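\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\real}{\mathbb R}
\newcommand{\norm}[2]{\left\|#1\right\|_{#2}}
\newcommand{\jap}[1]{\langle #1\rangle}
\newcommand{\Ob}{\overline\Omega}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}

\title{Extension operators and the Dirichlet problem\\ in spectral Barron spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the domains on which the Dirichlet problem is well posed in spectral Barron spaces. Let $\Omega\subset\real^d$, $d\ge3$, be a bounded domain which is the interior of its closure, and let $s\ge0$. The solution operator of the Dirichlet Laplacian maps $B^{s-2}(\Omega)$ into $B^s(\Omega)$ if and only if $\Omega$ is a convex polytope and $0<s<\min\{2,\pi/\omega\}$, where $\omega$ is the largest dihedral angle. In particular, harmonic extension preserves Barron's original class exactly on convex polytopes. When the solution operator is bounded, its norm is at least $2^{d-1}$. On smooth domains it loses exactly $(d-1)/2$ orders. The necessity rests on a rigidity theorem for arbitrary linear extensions of boundary values.
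\end{abstract}

\section{Introduction}

Shallow neural networks
\begin{equation}\label{eq:nn}
g_n(x)=\sum_{i=1}^n a_i\,\sigma(w_i\cdot x+b_i)+a_0
\end{equation}
are a common ansatz for differential equations and inverse problems. Their use in high dimensions is usually justified by a theorem of Barron~\cite{Barron}. If $g(x)=\int e^{i\xi\cdot x}\,d\mu(\xi)$ on a bounded domain $\Omega\subset\real^d$ and $\int|\xi|\,d|\mu|<\infty$, then sigmoidal networks approximate $g$ in $L^2(\Omega)$ at the rate $n^{-1/2}$, whatever the dimension. The weights $(1+|\xi|^2)^{s/2}$ lead to the scale of \emph{spectral Barron spaces} $B^s(\Omega)$, in which Barron's class has the index $s=1$. To apply the theorem to an equation, one must know that the solution inherits such regularity from the data.

On the whole space this is well understood. Chen, Lu, Lu and Zhou~\cite{CLLZ} showed that the Schr\"odinger equation gains two orders in the Barron scale, and general second order equations are treated in~\cite{CHYZ}. Lu and Math\'e~\cite{LM} recast estimates of this kind as a \emph{link condition} between a forward map and the scale, and derived stability and convergence rates for inverse problems from it. They conclude with two problems about bounded domains. One is to carry the theory over to boundary value problems. The other, which they trace to~\cite{Barron}, is whether there are bounded linear extension operators, or \emph{coretracts}, from $B^s(\Omega)$ to $B^s(\real^d)$.

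Much less is known in the presence of a boundary. On the cube, a regularity theory is available for spaces defined through cosine expansions~\cite{LLW}, which build the boundary condition into the norm. Boundary value problems in the spaces $B^s(\Omega)$ are considered in~\cite{CLT}. For the different Barron spaces generated by ReLU neurons, the study~\cite{EW} gives boundary data on a ball whose harmonic extension leaves the space, and~\cite{Woj} analyzes special domains such as rectangles. To our knowledge, the admissible domains have not been characterized for any of these spaces.

In the present work we give such a characterization for the spectral scale, with no smoothness assumption on the boundary. For $d\ge3$ and $s\ge0$, the problem
\begin{equation}\label{eq:dirichlet}
-\Delta y=u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega
\end{equation}
has a solution $y\in B^s(\Omega)$ for every $u\in B^{s-2}(\Omega)$ \emph{if and only if $\Omega$ is a convex polytope and $0<s<\min\{2,\pi/\omega\}$}, where $\omega$ is the largest dihedral angle (Theorem~\ref{thm:main}). This range always contains $s=1$. Thus every convex polytope has a Barron regularity theory, and no other domain has one. We also show that the constant in this theory is at least $2^{d-1}$ (Theorem~\ref{thm:constant}), and that smooth domains lose exactly $(d-1)/2$ orders (Theorem~\ref{thm:smooth}).

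We first study coretracts. We prove that a linear extension of boundary values, harmonic or not, forces the domain to be a convex polytope (Theorem~\ref{thm:rigidity}). A negative answer to the coretract problem of~\cite{LM} is a by-product. The rigidity theorem is in the spirit of the theorems of Beurling--Helson~\cite{BH} and Cohen~\cite{Cohen}, which do not apply here because we have information on only one side of the boundary. Its proof adapts the averaging of projections due to Rudin~\cite{Rudin} and Rosenthal~\cite{Rosenthal}, and the use of weak limits of characters to compare the two sides of a Fourier--Stieltjes transform, see~\cite{dLK}.

Then we turn to the Dirichlet problem. On a polytope we split the harmonic extension of a plane wave into one layer for each face, by inclusion and exclusion over the tangent cones. A cancellation in the face lattice shows that each layer oscillates across its face only within one wavelength of it. The exponent $\pi/\omega$ is the familiar one from the theory of corner singularities~\cite{Dauge}.

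\section{Spectral Barron spaces and their coretracts}

Throughout, $d\ge2$, and a \emph{domain} is a nonempty, bounded, connected open set $\Omega\subset\real^d$ with $\Omega=\inte\Ob$. We call it a convex polytope if $\Ob$ is one. We write $e_\xi(x)=e^{i\xi\cdot x}$ and $\jap\xi=(1+|\xi|^2)^{1/2}$, and $D(x,r)$ for open balls. For a measure or a density $\varphi$ we put $\check\varphi(\eta)=\int e_\eta\,d\varphi$.

\subsection{Spectral Barron spaces on subsets of $\real^d$}

For $U\subset\real^d$ and $s\ge0$, the Banach space $B^s(U)$ is given by the norm
\[
\norm f{B^s(U)}:=\inf\Big\{\int\jap\xi^s\,d|\mu|(\xi):\ f=\int e_\xi\,d\mu(\xi)\text{ on }U\Big\},
\]
where $\mu$ runs through the complex measures. Its elements are continuous, and we identify $B^s(\Omega)$ with $B^s(\Ob)$. For open $U$ and $s<0$ we use the same definition, with locally finite $\mu$ and equality in the sense of distributions.

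If $U$ is bounded, one may restrict the infimum to absolutely continuous $\mu$. Indeed, one can multiply by a cutoff which equals one on $U$ and whose Fourier transform has mass close to one and is concentrated near the origin. Hence $B^s(\Omega)$ is the space of restrictions considered in~\cite{LM}.

We will use the following elementary properties for $s\ge0$.
\begin{itemize}
\item[(B1)] $B^s(U)$ is an algebra, and $C^l$-functions with support in a fixed ball embed continuously for large $l$. Hence local bounds can be combined by finite smooth partitions of unity.
\item[(B2)] Rigid motions and restriction to affine subspaces do not increase the norm. For $0<r\le1$ we have $\norm{f(\cdot/r)}{B^s(rU)}\le r^{-s}\norm f{B^s(U)}$.
\item[(B3)] Let $s>0$. If $f=\int f_t\,d\nu(t)$ pointwise on $U$ and $\norm{f_t}{B^s(U)}\le w(t)$, then $\norm f{B^s(U)}\le\int w\,d|\nu|$.
\end{itemize}
The last property follows from the Hahn--Banach theorem. For $s>0$ the representing measures of the unit ball are tight, so this absolutely convex set is compact for pointwise convergence.

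\begin{lemma}\label{lem:slab}
Write $x=(x',x'')\in\real^k\times\real^{d-k}$, and let $f(x)=g(x')e^{i\zeta\cdot x''}$. For $s\ge0$, $\varepsilon>0$ and $U\subset\real^k$,
\[
\norm f{B^s(U\times\real^{d-k})}\le C\norm f{B^s(U\times\{|x''|<\varepsilon\})},
\]
where $C$ does not depend on $g$ or $\zeta$.
\end{lemma}
\begin{proof}
Let $\mu$ represent $f$ on the smaller set, and let $\psi$ be a smooth probability density supported in $\{|x''|<\varepsilon\}$. Integration against $\psi(x'')e^{-i\zeta\cdot x''}$ gives $g(x')=\int e^{i\eta'\cdot x'}\check\psi(\eta''-\zeta)\,d\mu(\eta)$. It remains to note that $\jap{(\eta',\zeta)}^s|\check\psi(\eta''-\zeta)|\le C\jap\eta^s$.
\end{proof}

\subsection{Coretracts and separating functions}

\begin{definition}
Let $A\subset X\subset\real^d$ be compact. A \emph{coretract of order $s$ from $A$ to $X$} is a bounded linear map $E\colon B^s(A)\to B^s(X)$ with $Ef=f$ on $A$. The set $A$ is \emph{uniformly perfect} if there are $\Lambda\ge1$ and $r_0>0$ such that for all $y\in A$ and $0<r<r_0$ some $y'\in A$ satisfies $r\le|y'-y|\le\Lambda r$.
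\end{definition}

A compact set with finitely many components, none of them a point, is uniformly perfect. This covers $\Ob$ and the boundary of a Lipschitz domain.

Let $\pi_x$ be the extension of the character $\xi\mapsto e^{i\xi\cdot x}$ to the Bohr compactification of $\real^d$, so that $|\pi_x|=1$ and $\pi_{x+y}=\pi_x\pi_y$. We denote by $\mathcal B$ the set of functions
\begin{equation}\label{eq:bohr}
\phi(x)=\int\pi_x\,d\mu,\qquad x\in\real^d,
\end{equation}
where $\mu$ is a complex measure on the compactification. These functions need not be continuous. By the Banach--Alaoglu theorem, every bounded sequence in $B^0(\real^d)$ has a pointwise cluster point in $\mathcal B$.

We fix a function $\beta\in C_c^\infty(D(0,1))$ with $0\le\beta\le1$ and $\beta(0)=1$.

\begin{prop}\label{prop:separate}
Let $s\ge0$, and suppose that there is a coretract $E$ of order $s$ from $A$ to $X$. If $s>0$, suppose also that $A$ is uniformly perfect. Then there is $\phi\in\mathcal B$ with
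\[
\phi=0\quad\text{on }(\inte X)\setminus A,\qquad \phi\ge\tfrac14\quad\text{on }A.
\]
\end{prop}
\begin{proof}
For $N\ge1$ we periodize $\beta(N\cdot)$ with a fixed period larger than $\diam X+2$. This gives a lattice $\mathcal Z$ and coefficients $b_N(\xi)$ such that
\begin{equation}\label{eq:series}
\beta(Nx)=\sum_{\xi\in\mathcal Z}b_N(\xi)e_\xi(x)\quad(|x|\le\diam X+1),\qquad
\sum_{\xi\in\mathcal Z}|b_N(\xi)|\jap\xi^t\le C_tN^t\quad(t\ge0).
\end{equation}
Choose extensions $f_\xi$ of $Ee_\xi$ to $\real^d$ with $\norm{f_\xi}{B^s(\real^d)}\le C\jap\xi^s$.

We remove the low frequencies of $f_\xi$ by finite differences. Let $m$ be the dimension of the space of polynomials of degree less than $s$, and let $R=\Lambda(2\Lambda)^m$. For $s=0$ we put $m=R=0$. A \emph{stencil} is a family $\kappa=(c_j,z_j)_{j=0}^m$ in $\real\times\real^d$ with
\[
c_0=1,\qquad|c_j|\le1,\qquad|z_j|\le R,\qquad \sum_jc_jP(z_j)=0\quad\text{whenever }\deg P<s.
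\]
The stencils form a compact set, which is a single point for $s=0$. The function $a_\kappa(\eta):=|\eta|^{-s}\sum_jc_je^{iz_j\cdot\eta}$ is bounded, and it depends continuously on $\kappa$ in the supremum norm. For $s>0$ this follows from Taylor's formula when $\eta$ is bounded, and from the factor $|\eta|^{-s}$ when $\eta$ is large.

Define, for $x\in\real^d$,
\[
\phi_{\kappa,N}(x):=\sum_{\xi\in\mathcal Z}b_N(\xi)\,e_{-\xi}(x+z_0/N)\sum_{j=0}^mc_jf_\xi(x+z_j/N).
\]
The inner sum has $B^0$-norm at most $C\norm{a_\kappa}\infty N^{-s}\jap\xi^s$. Hence~\eqref{eq:series} yields, uniformly in $N$,
\begin{equation}\label{eq:phi-bounds}
\norm{\phi_{\kappa,N}}{B^0(\real^d)}\le C,\qquad
\norm{\phi_{\kappa,N}-\phi_{\kappa',N}}{B^0(\real^d)}\le C\big(\norm{a_\kappa-a_{\kappa'}}\infty+|z_0-z_0'|\big).
\end{equation}
If $N\ge R$, and if $x$ and all points $x+z_j/N$ lie in $X$, then the linearity and continuity of $E$ give
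\begin{equation}\label{eq:phi-formula}
\phi_{\kappa,N}(x)=\sum_jc_j\,(E\beta_x)(x+z_j/N),\qquad\beta_x:=\beta\big(N(\cdot-x)-z_0\big)\big|_A .
\end{equation}

Let $x\in(\inte X)\setminus A$. For large $N$ we have $\beta_x=0$, and therefore $\phi_{\kappa,N}(x)=0$ for every $\kappa$.

Now let $x\in A$ and let $N$ be large. Take $x$ together with $m$ points of $A$ whose distances from $x$ lie in $[(2\Lambda)^j/N,\Lambda(2\Lambda)^j/N]$, $j=1,\dots,m$. Write these $m+1$ points as $x+z_j/N$. Then $|z_j|\le R$, and $|z_i-z_j|\ge1$ for $i\ne j$. The evaluations at the $z_j$ are linearly dependent on the polynomials of degree less than $s$. Dividing a dependence relation by a coefficient of largest modulus and relabeling, we obtain a stencil $\kappa$. Since $E\beta_x=\beta_x$ on $A$, formula~\eqref{eq:phi-formula} gives $\phi_{\kappa,N}(x)=\sum_jc_j\beta(z_j-z_0)=1$.

By~\eqref{eq:phi-bounds} and compactness there is a finite set $\mathcal K$ of stencils, independent of $N$, such that every $\phi_{\kappa,N}$ is uniformly within $1/2$ of some $\phi_{\kappa',N}$ with $\kappa'\in\mathcal K$. The functions $\sum_{\kappa\in\mathcal K}|\phi_{\kappa,N}|^2$ are bounded in $B^0(\real^d)$, and any pointwise cluster point as $N\to\infty$ has the required properties.
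\end{proof}

The next lemma transfers the vanishing of a function in $\mathcal B$ from one side of a point to the other.

\begin{lemma}\label{lem:sides}
Suppose that the function $\phi$ in~\eqref{eq:bohr} vanishes on an open set $U$. Let $t_n\to0$, and let $\pi_{t_n}\to\chi$ weakly in $L^2(|\mu|)$. Let $y$ be a point such that $y+t_n\in U$ for all large $n$, or $y-t_n\in U$ for all large $n$. Then
\[
\int_{\{\chi\ne0\}}\pi_y\,d\mu=0\qquad\text{and}\qquad\lim_{n\to\infty}\phi(y+t_n)=\int\chi\,\pi_y\,d\mu=0 .
\]
\end{lemma}
\begin{proof}
We have $|\chi|\le1$, and $\pi_{-t_n}\to\bar\chi$ weakly. Let $\mathcal I$ be the space of bounded measurable $g$ with $\int g\,\pi_x\,d\mu=0$ for all $x\in U$. It contains the constants. Since $U$ is open, we may replace $x$ by $x\pm t_n$ and pass to the limit. So $\mathcal I$ is stable under multiplication by $\chi$ and by $\bar\chi$, and it contains all polynomials in $\chi,\bar\chi$.

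The assumption on $y$ gives $\int\chi g\,\pi_y\,d\mu=0$ for all $g\in\mathcal I$, or the same with $\bar\chi$ in place of $\chi$. In both cases $\int|\chi|^2g\,\pi_y\,d\mu=0$ for all polynomials $g$ in $\chi,\bar\chi$. The polynomials $1-(1-|\chi|^2)^l$ are divisible by $|\chi|^2$ and converge boundedly to the indicator function of $\{\chi\ne0\}$. Using them, and their products with $\chi$, we obtain both assertions.
\end{proof}

Every sequence $t_n\to0$ has a subsequence along which $\pi_{t_n}$ converges weakly. A first consequence answers the question raised in~\cite[Sect.~4]{LM}. The case $s=0$ belongs to the classical theory of complemented ideals~\cite{Rosenthal}.

\begin{corollary}\label{cor:coretract}
For every domain $\Omega$ and every $s\ge0$, there is no bounded linear extension operator from $B^s(\Omega)$ to $B^s(\real^d)$.
\end{corollary}
\begin{proof}
Otherwise Proposition~\ref{prop:separate} applies to $A=\Ob$ and a large closed ball $X$. Let $y\in\Ob$ have maximal Euclidean norm, and choose $t_n\to0$, $t_n\neq0$, with $y+t_n\in\Ob$. Then $|y-t_n|>|y|$, so $y-t_n\notin\Ob$. By Lemma~\ref{lem:sides}, $\phi(y+t_n)\to0$ along a subsequence. This contradicts $\phi\ge1/4$ on $\Ob$.
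\end{proof}

\subsection{Coretracts from the boundary}

The main result of this section is the following.

\begin{theorem}[Rigidity]\label{thm:rigidity}
Let $\Omega$ be a domain. If some $\phi\in\mathcal B$ vanishes on $\Omega$ and satisfies $\inf_{\partial\Omega}|\phi|>0$, then $\Omega$ is a convex polytope.

In particular, $\Omega$ is a convex polytope if there is a coretract of order $s$ from $\partial\Omega$ to $\Ob$, where either $s=0$, or $s>0$ and $\partial\Omega$ is uniformly perfect.
\end{theorem}
\begin{proof}
The second statement follows from the first and Proposition~\ref{prop:separate}. For the first we use a simple criterion, which follows by shortening polygonal paths: a connected open set $U$ is convex if
\begin{equation}\label{eq:three}
[x,y]\cup[y,z]\subset U\quad\text{implies}\quad[x,z]\subset U.
\end{equation}

\emph{Step 1: planar sections have finitely many normals.} Let $U$ be a component of the intersection of $\Omega$ with a two-dimensional affine plane. In Steps 1 and 2 we work inside this plane. Note that $\partial U\subset\partial\Omega$. We call $(y,\nu)$ a \emph{contact pair} if $y\in\partial U$ lies on the boundary of an open disc contained in $U$, and $\nu$ is the inner unit normal of the disc at $y$. If $t_n\to0$ and $t_n/|t_n|\to v$ with $v\cdot\nu\ne0$, then Lemma~\ref{lem:sides} applies at $y$, with the open set $\Omega$.

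Let $(y_n,\nu_n)$ be a sequence of contact pairs with pairwise non-parallel normals. We claim that the points $y_n$ cannot be pairwise distinct. If they are, we pass to a subsequence such that
\[
y_n=y+t_n,\qquad 0\ne t_n\to0,\qquad t_n/|t_n|\to v,\qquad\pi_{t_n}\to\chi\text{ weakly}.
\]
At most one $\nu_m$ is orthogonal to $v$. For all other $m$, Lemma~\ref{lem:sides} at the point $y_m$ gives
\[
\int_{\{\chi\ne0\}}\pi_{t_m}\pi_y\,d\mu=0 .
\]
Letting $m\to\infty$ we find $\int\chi\,\pi_y\,d\mu=0$. But this integral equals $\lim\phi(y_n)$, which is not zero. The claim is proved.

Next, a point $y$ with two non-parallel contact normals is isolated in $\partial U$. Otherwise we find $y+t_n\in\partial U$ with $t_n$, $v$ and $\chi$ as above. One of the two normals is not orthogonal to $v$. Lemma~\ref{lem:sides} at $y$ then gives $\phi(y+t_n)\to0$, which is impossible.

An isolated point of $\partial U$ has a punctured neighborhood in $U$, so it forms a contact pair with every $\nu$. By the claim there are only finitely many such points. Adding them to $U$ we obtain a bounded connected open set $U'$. Each contact pair $(y,\nu)$ of $U'$ is a contact pair of $U$, as one sees by shrinking the disc, and $y$ is not isolated. The two preceding paragraphs show that the set $\mathcal N$ of contact normals of $U'$ is finite.

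\emph{Step 2: $U'$ is a convex polygon.} Let $\delta$ be the distance to $\partial U'$, and consider $g(t)=\delta(x+tv)$ along a compact segment in $U'$. The function $g$ is a minimum of the functions $t\mapsto|x+tv-y|$, $y\in\partial U'$, whose second derivatives are uniformly bounded. Hence $g(t)-Ct^2$ is concave for some $C$. Where $g'$ exists, it agrees with the derivative of a minimizing function, so it lies in the finite set $\{\nu\cdot v:\nu\in\mathcal N\}$. As $g'(t_2)-g'(t_1)\le2C(t_2-t_1)$ for $t_1<t_2$, it follows that $g'$ is non-increasing. Thus $\delta$ is concave on every segment in $U'$.

Let $[x,y]\cup[y,z]\subset U'$, and let $c>0$ be the minimum of $\delta$ on this path. If $w\in[y,z]$ and $[x,w]\subset U'$, then $\delta\ge c$ on $[x,w]$ by concavity. The set of these $w$ is therefore open and closed in $[y,z]$, and it contains $y$. So~\eqref{eq:three} holds and $U'$ is convex. The contact points are dense in $\partial U'$, and each lies on a supporting line with normal in $\mathcal N$. Hence $U'$ is a polygon.

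\emph{Step 3: conclusion.} Let $[x,y]\cup[y,z]\subset\Omega$. Step 2, applied in a plane through the three points, gives $[x,z]\subset\Ob$. The same holds for all small translates of the three points, so $[x,z]\subset\inte\Ob=\Omega$. Thus $\Omega$ is convex, and its planar sections are polygons. By a theorem of Klee~\cite{Klee}, a convex body is a polytope if all its two-dimensional sections through some interior point are polygons. This completes the proof.
\end{proof}

\section{Boundary value problems in spectral Barron spaces}

\subsection{The link condition for the Dirichlet problem}

For $s\ge0$ let $B^s_0(\Omega)$ consist of the functions in $B^s(\Omega)$ which vanish on $\partial\Omega$. The operator $-\Delta\colon B_0^s(\Omega)\to B^{s-2}(\Omega)$ has norm at most one, and it is injective by the maximum principle. Its inverse $F\colon u\mapsto y$ is the forward map of the inverse source problem for~\eqref{eq:dirichlet}.

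\begin{definition}[Link condition]
The domain $\Omega$ obeys the \emph{link condition of order $s$} if~\eqref{eq:dirichlet} has a solution $F(u)\in B^s_0(\Omega)$ for every $u\in B^{s-2}(\Omega)$. By the open mapping theorem there is then a constant $M$ with
\begin{equation}\label{eq:link}
\norm u{B^{s-2}(\Omega)}\le\norm{F(u)}{B^s(\Omega)}\le M\norm u{B^{s-2}(\Omega)} .
\end{equation}
\end{definition}

For $s<2$ this is~\cite[Assumption~1]{LM} for the spaces on $\Omega$, with $a=2-s$ and $Y=B^s(\Omega)$. The sources are allowed to reach the boundary. For $s\ge2$ it is the analogue of the estimate in~\cite{CLLZ}.

\begin{lemma}\label{lem:harmonic}
The link condition of order $s$ holds if and only if for every $f\in B^s(\Omega)$ there is a harmonic function $Hf\in B^s(\Omega)$ with the same boundary values. In this case $H$ defines a coretract of order $s$ from $\partial\Omega$ to $\Ob$.
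\end{lemma}
\begin{proof}
Under the link condition, $Hf=f+F(\Delta f)$ defines a bounded operator, and $Hf$ depends only on $f|_{\partial\Omega}$. Conversely, every $u\in B^{s-2}(\Omega)$ equals $-\Delta f$ for some $f\in B^s(\Omega)$. For the frequencies $|\xi|>1$ we divide by $|\xi|^2$. The remaining part of $u$ is smooth, and we take the Newtonian potential of a cutoff of it. Then $F(u)=f-Hf$.
\end{proof}

A \emph{ridge} of a convex polytope is a face of dimension $d-2$. Let $\omega<\pi$ be the largest interior angle at a ridge, and put
\[
s_\Omega:=\min\{2,\pi/\omega\}\in(1,2].
\]
We can now state the main result.

\begin{theorem}[Classification]\label{thm:main}
Let $d\ge3$ and $s\ge0$, or let $d=2$ and $0\le s<2$. A domain $\Omega\subset\real^d$ obeys the link condition of order $s$ if and only if it is a convex polytope and $0<s<s_\Omega$.
\end{theorem}

The two implications are proved in Sections~\ref{sec:verify} and~\ref{sec:necessity}.

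\subsection{Verifying the link condition on convex polytopes}\label{sec:verify}

Let $\Omega$ be a convex polytope and $0<s<s_\Omega$. We count $\Ob$ and $\emptyset$ among its faces, with $\dim\emptyset=-1$. We write $G\vee K$ for the smallest face containing $G$ and $K$. Euler's relation~\cite[Chapt.~8]{Gru} states that
\begin{equation}\label{eq:euler}
\sum_{K:\ G\subset K\subset G'}(-1)^{\dim K}=0\qquad\text{for all faces }G\subsetneq G'.
\end{equation}

Let $A_G$ be the affine hull of $G$. Let $T_G$ be the intersection of the open half-spaces which contain $\Omega$ and are bounded by the facets containing $G$. Thus $T_\emptyset=\Omega$ and $T_{\Ob}=\real^d$. For a nonempty face of codimension $k$ we use \emph{adapted coordinates} $x=(x',x'')$, in which $A_G=\{x'=0\}$ and $T_G=\Gamma\times\real^{d-k}$ with a cone $\Gamma\subset\real^k$.

For $x\in\overline{T_G}$, consider the facets which contain $G$ and whose hyperplanes pass through $x$. They are exactly the facets containing a certain nonempty face $G_x\supset G$. For $G=\emptyset$ this is the face which has $x$ in its relative interior. For $G\ne\emptyset$ one first contracts $x$ towards a relative interior point of $G$. We have $x\in A_{G_x}$, so $G_x\ne G$ when $x\notin A_G$. Moreover,
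\begin{equation}\label{eq:local-cone}
T_K\text{ and }T_{K\vee G_x}\text{ coincide near }x,\qquad\text{for every face }K\supset G.
\end{equation}

Finally, fix $\theta_0\in C_c^\infty(\{|x'|<2\})$ with $\theta_0=1$ for $|x'|\le1$, and put $\theta(x')=\theta_0(x')-\theta_0(2x')$.

\subsubsection{Smooth sources}

\begin{lemma}\label{lem:local}
Let $G$ be a nonempty face and $D$ a ball centered in $A_G$. There are a concentric ball $D'$ and constants $m,C$ with the following property. Let $v$ be bounded and continuous on $\overline{T_G}\cap D$, zero on $\partial T_G\cap D$, and let $-\Delta v=f$ in $T_G\cap D$ with $f\in C^\infty(\overline D)$. Then
\[
\norm v{B^s(T_G\cap D')}\le C\big(\norm v\infty+\norm f{C^m(D)}\big).
\]
\end{lemma}
\begin{proof}
We use induction on the codimension $k$ of $G$. For $k=0$ and $k=1$ the assertion follows from classical regularity in the interior and at a flat boundary~\cite{GT}, together with (B1). Let $k\ge2$, and take adapted coordinates with origin at the center of $D$. We normalize $\norm v\infty+\norm f{C^m}\le1$, where $m$ is sufficiently large. The ball will be shrunk finitely many times.

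Since $T_G$ is convex, barriers on supporting half-spaces and the interior gradient estimate show that $v$ is Lipschitz on a smaller ball, with constant $C(\norm v\infty+\norm f\infty)$. The difference quotients of $v$ in $x''$ are thus bounded, and they satisfy the same hypotheses as $v$. So they are uniformly Lipschitz on a still smaller ball, and we may pass to the limit. By iteration, all derivatives $v_\alpha=\partial_{x''}^\alpha v$ with $|\alpha|\le 2d$ satisfy the hypotheses of the lemma, with bounded norms.

Fix $s<\lambda<\lambda'<s_\Omega$. The cone $T_G$ lies in the wedge of a ridge containing $G$. Let $(\varrho,\vartheta)$ be polar coordinates for this wedge, with $\vartheta$ measured from the bisector, and put $b=\varrho^\lambda\cos(\lambda'\vartheta)$. Since $\lambda'\omega<\pi$ and $\lambda<2$, we have on $T_G\cap D$
\[
0\le b\le|x'|^\lambda,\qquad-\Delta b=(\lambda'^2-\lambda^2)\varrho^{\lambda-2}\cos(\lambda'\vartheta)\ge c>0 .
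\]
For $z\in A_G$ near the origin we compare $v_\alpha$ with $C_1(C_2b+|x-z|^2)$, where $C_1,C_2$ are large. The maximum principle and the choice $z=(0,x'')$ give, near the origin,
\begin{equation}\label{eq:decay}
|v_\alpha(x)|\le C|x'|^\lambda .
\end{equation}

For small $r$ and $x''$ consider the function $z\mapsto r^{-\lambda}v_\alpha\big((0,x'')+rz\big)$ on $T_G\cap D(0,4)$. It is uniformly bounded by~\eqref{eq:decay}. Its source carries the factor $r^{2-\lambda}$, so the derivatives of the source are uniformly bounded as well. At each point $z$ of the compact set
\begin{equation}\label{eq:shell}
S=\{(z',0)\in\overline{T_G}:\ 1/2\le|z'|\le2\}
\end{equation}
the cone $T_G$ coincides locally with $T_{G_z}$, and $G_z$ has smaller codimension. We apply the induction hypothesis on finitely many balls covering $S$, restrict to $z''=0$, and scale back. By (B1) and (B2),
\[
\norm{\theta(\cdot/r)\,v_\alpha(\cdot,x'')}{B^s(\Gamma)}\le Cr^{\lambda-s}.
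\]
We sum over small dyadic $r$. This gives $\norm{v_\alpha(\cdot,x'')}{B^s(\Gamma')}\le C$, where $\Gamma'$ is the intersection of $\Gamma$ with a small ball around the origin.

If $k=d$, the proof is finished. Otherwise multiply $v$ by a smooth cutoff in $x''$, and let $\tilde v(x',\eta)$ be the Fourier transform of the product in $x''$. Integration by parts and (B3) give $\norm{\tilde v(\cdot,\eta)}{B^s(\Gamma')}\le C\jap\eta^{-2d}$. Hence $\tilde v(x',\eta)e^{i\eta\cdot x''}$ has $B^s$-norm at most $C\jap\eta^{s-2d}$, which is integrable over $\real^{d-k}$. Fourier inversion and (B3) complete the proof.
\end{proof}

\subsubsection{Plane waves}

For a face $G\ne\Ob$ let $h_G^\xi(x)$ be the expected value of $e_\xi$ at the point where Brownian motion started at $x$ leaves $T_G$. The exit time is almost surely finite, since $T_G$ lies in a half-space. The function $h^\xi_G$ is harmonic in $T_G$, continuous on $\overline{T_G}$, equal to $e_\xi$ on $\partial T_G$, and bounded by one. We put $h_{\Ob}^\xi=0$.

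\begin{prop}\label{prop:waves}
There is a constant $C$ such that $\|h_\emptyset^\xi\|_{B^s(\Omega)}\le C\jap\xi^s$ for all $\xi\in\real^d$.
\end{prop}
\begin{proof}
After a dilation we may assume that $\diam\Omega\le1$. We assign to each face $G$ the layer
\[
w_G^\xi:=\sum_{K\supset G}(-1)^{\dim K-\dim G}\,h_K^\xi\qquad\text{on }\overline{T_G}.
\]
By~\eqref{eq:euler} we have $h^\xi_\emptyset=\sum_Gw_G^\xi$ on $\Ob$, so it suffices to bound each layer.

\emph{Away from the face.} Let $x\in\overline{T_G}\setminus A_G$, so that $G_x\ne G$. For a face $K'\supset G_x$ let $c(K')$ be the sum of $(-1)^{\dim K}$ over all $K\supset G$ with $K\vee G_x=K'$. For every face $K''\supset G_x$,
\[
\sum_{G_x\subset K'\subset K''}c(K')=\sum_{G\subset K\subset K''}(-1)^{\dim K}=0 .
\]
By induction all $c(K')$ vanish. (This is Weisner's identity, see~\cite[Sect.~3.9]{Stanley}.) Consequently,
\[
w_G^\xi=\sum_{K\supset G}(-1)^{\dim K-\dim G}\big(h_K^\xi-h_{K\vee G_x}^\xi\big).
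\]
By~\eqref{eq:local-cone}, each difference is harmonic near $x$ in $T_{K\vee G_x}$, is bounded by two, and has \emph{zero} boundary values there. Lemma~\ref{lem:local} with $f=0$ provides a ball $D_x$ around $x$ such that
\begin{equation}\label{eq:uniform}
\sup_{\xi\in\real^d}\|w_G^\xi\|_{B^s(T_G\cap D_x)}<\infty .
\end{equation}
For $G=\emptyset$ this holds at every point of $\Ob$, and hence $\|w^\xi_\emptyset\|_{B^s(\Omega)}\le C$. Also $w^\xi_{\Ob}=0$.

\emph{Scaling.} Let $G$ be one of the remaining faces. Passing to adapted coordinates changes $e_\xi$ only by a unimodular factor. All cones $T_K$ with $K\supset G$ are invariant under dilations and under translations in $x''$. Therefore
\[
w_G^\xi(x)=e^{i\xi''\cdot x''}w_G^\xi(x',0),\qquad w_G^\xi(rx)=w_G^{r\xi}(x)\quad(r>0).
\]
Finitely many balls from~\eqref{eq:uniform} cover the set $S$ in~\eqref{eq:shell}. This bounds $\theta(x')w_G^\xi$ on $\Gamma\times\{|x''|<\varepsilon\}$ for some $\varepsilon>0$, and Lemma~\ref{lem:slab} gives
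\begin{equation}\label{eq:annulus}
\|\theta(x')\,w_G^\xi\|_{B^s(T_G)}\le C\qquad\text{for all }\xi\in\real^d .
\end{equation}
If $|\xi|\le1$, then Lemma~\ref{lem:local} applies directly to each $h_K^\xi-e_\xi$, at every point of $\overline{T_G}$. In the same way we obtain
\begin{equation}\label{eq:core}
\|\theta_0(x')\,w_G^\xi\|_{B^s(T_G)}\le C\qquad\text{for }|\xi|\le1 .
\end{equation}

Given $\xi$, choose $J\ge0$ with $\jap\xi\le2^J<2\jap\xi$. On $\Omega$ we have $1=\theta_0(2^Jx')+\sum_{j=0}^{J-1}\theta(2^jx')$. We apply~\eqref{eq:core} to $2^{-J}\xi$ and~\eqref{eq:annulus} to $2^{-j}\xi$, and rescale by (B2). Since $s>0$,
\[
\|w_G^\xi\|_{B^s(\Omega)}\le C\sum_{j=0}^J2^{js}\le C\jap\xi^s .\qedhere
\]
\end{proof}

If $f=\int e_\xi\,d\mu\in B^s(\Omega)$, then $Hf=\int h^\xi_\emptyset\,d\mu$ is harmonic and has the boundary values of $f$. It lies in $B^s(\Omega)$ by Proposition~\ref{prop:waves} and (B3). In view of Lemma~\ref{lem:harmonic}, this proves the sufficiency in Theorem~\ref{thm:main}.

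\subsection{Necessity of the conditions}\label{sec:necessity}

To apply Theorem~\ref{thm:rigidity} we need the boundary to be uniformly perfect. This follows from the link condition itself, much as in the H\"older theory of the Dirichlet problem~\cite{Aikawa}.

\begin{lemma}\label{lem:perfect}
If $\Omega$ obeys the link condition of some order $s>0$, then $\partial\Omega$ is uniformly perfect.
\end{lemma}
\begin{proof}
Let $y\in\partial\Omega$ and $0<r<\frac12\diam\partial\Omega$. Among the boundary points at distance at least $r$ from $y$, let $y'$ be a nearest one. Put $\rho=|y'-y|$ and $\varepsilon=r/\rho$. We must bound $\varepsilon$ from below, and we may assume $\varepsilon<1/4$. The annulus $r<|x-y|<\rho$ is connected and misses $\partial\Omega$. It meets $\Omega$, because $\Omega$ is connected. So it lies in $\Omega$.

Consider $g(z)=1-\big(H\beta((\cdot-y)/\rho)\big)(y+\rho z)$. This function takes values in $[0,1]$ and is harmonic for $\varepsilon<|z|<1$. It vanishes at $0$ and equals $1$ at a point of the unit sphere. As $H$ is bounded, $g$ has an extension $\int e_\eta\,d\mu$ with $\int|\eta|^s\,d|\mu|\le C$, where $C$ does not depend on $y$ or $r$.

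For $|\eta|\le1$ we subtract from $e_\eta$ its Taylor polynomial of degree $\lceil s\rceil-1$. This writes the extension as a polynomial of that degree plus a function of bounded H\"older norm on the unit ball, with exponent $\gamma=\min\{s,1\}$. The polynomial is uniformly bounded for $1/2\le|z|\le1$, since $g$ is. Hence $g$ itself has bounded H\"older norm there.

The spherical means of $g$ therefore satisfy $\bar g(1)\ge c>0$, $\bar g(\varepsilon)\ge0$ and $\bar g(2\varepsilon)\le C\varepsilon^\gamma$. The radial harmonic function with the values $0$ and $1$ at the radii $\varepsilon$ and $1$ is a concave function of the logarithm of the radius. Comparison with it gives $\bar g(2\varepsilon)\ge c\log2/\log(1/\varepsilon)$. The two bounds for $\bar g(2\varepsilon)$ keep $\varepsilon$ away from zero.
\end{proof}

Suppose now that $\Omega$ obeys the link condition of order $s\ge0$. By Lemmas~\ref{lem:harmonic} and~\ref{lem:perfect} and Theorem~\ref{thm:rigidity}, it is a convex polytope. It remains to exclude $s=0$ and $s\ge s_\Omega$.

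We record a blow-up at a face, valid for $0\le s<2$. Put the origin in the relative interior of a proper nonempty face $G$, and let $|\xi|=1$. The function $F(N^2e_{N\xi})=e_{N\xi}-h_\emptyset^{N\xi}$ has $B^s$-norm at most $MN^s$. After rescaling we obtain measures $\mu_N$ with
\begin{equation}\label{eq:blowup}
\int|\eta|^s\,d|\mu_N|\le M+\frac1N,\qquad
\int e_\eta(x)\,d\mu_N(\eta)\longrightarrow e_\xi(x)-h_G^\xi(x)\quad(x\in\overline{T_G}).
\end{equation}
Indeed, $N\Omega$ and $T_G$ agree in a ball of radius $cN$. The error at $x$ is at most twice the probability that Brownian motion from $x$ leaves this ball before it leaves $T_G$. In particular, the convergence is bounded on compact sets.

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
\emph{The case $s=0$.} Let $G$ be a ridge, and let $\xi$ be normal to one of its two facets. A weak$^*$ limit in~\eqref{eq:blowup} shows that $h_G^\xi\in B^0(T_G)$. On the planar sector $\Gamma=\{0<\vartheta<\omega_0\}$ we thus have $h_G^\xi(x',0)=\int e^{i\eta\cdot x'}d\mu(\eta)$, with a finite measure $\mu$ on $\real^2$.

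The boundary values equal $1$ on the side $\vartheta=0$ and form a nonconstant plane wave on the other side. By the Riemann--Lebesgue lemma, the function tends to $1-\vartheta/\omega_0$ along the ray of angle $\vartheta$. On the other hand, its mean value along a ray with direction $v$ is $\mu(v^\perp)$. This equals $\mu(\{0\})$ for all but countably many $v$, a contradiction.

\emph{The case $\lambda:=\pi/\omega<2$ and $s\ge\lambda$.} Then $y=F(1)$ lies in $B^\lambda(\Omega)$. Put the origin in the relative interior of a ridge with angle $\omega$. Since $\lambda>1$ and $y$ vanishes on both facets, we have $y(0)=0$ and $\nabla y(0)=0$. By dominated convergence,
\[
y(x)=\int(e^{i\eta\cdot x}-1-i\eta\cdot x)\,d\mu(\eta)=o(|x|^\lambda).
\]
With $\vartheta$ measured from the bisector and $\rho$ small, the function $b=\varrho^\lambda\cos(\lambda\vartheta)(\rho^2-|x|^2)$ vanishes on the boundary of $\Omega\cap D(0,\rho)$, and it has a bounded Laplacian. As $y\ge0$, the maximum principle gives $y\ge cb$. This contradicts $y=o(|x|^\lambda)$ on the bisector.

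\emph{The case $s\ge2$ and $d\ge3$.} Then $y=F(1)$ is the restriction of a $C^2$-function. Its second order Taylor polynomial at a vertex vanishes on at least three distinct hyperplanes, so it is zero. This contradicts $-\Delta y=1$.
\end{proof}

\subsection{Dependence on the dimension}

On $\real^d$, the operator $I-\Delta$ is an isometry from $B^s$ onto $B^{s-2}$. In the presence of a boundary the constant must grow exponentially, because each face at a vertex claims its own part of the spectrum.

\begin{theorem}\label{thm:constant}
Let $0<s<2$. If a domain $\Omega\subset\real^d$ obeys~\eqref{eq:link}, then $M\ge2^{d-1}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, $\Omega$ is a convex polytope. Put the origin at a vertex, with cone $T$, and let $\mathcal E$ be the set of edges at this vertex. Let $\xi$ be a unit vector orthogonal to none of them, and write $h=h^\xi_{\{0\}}$. A weak$^*$ limit of $|\eta|^s\mu_N$ in~\eqref{eq:blowup} yields a measure $\mu$ on $\real^d\setminus\{0\}$ with $\int|\eta|^s\,d|\mu|\le M$, such that
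\begin{equation}\label{eq:test}
\int(e_\xi-h)\,d\varphi=\int\check\varphi\,d\mu
\end{equation}
for every compactly supported measure $\varphi$ on $\overline T$ with $\check\varphi(\eta)=O(|\eta|^2)$ at the origin. Here we use that $|\eta|^{-s}\check\varphi(\eta)$ tends to zero at the origin and at infinity.

Let $\emptyset\ne I\subset\mathcal E$. Let $V$ be the span of $I$, and let $\eta_V$ denote the orthogonal projection of $\eta$ onto $V$. Choose a smooth probability density $p$ on $V$ with compact support in the relative interior of the cone generated by $I$, and let $p_R$ be its dilate by $R\ge1$. We test~\eqref{eq:test} with
\[
\varphi_R=-|\xi_V|^{-2}\Delta_V(e_{-\xi}\,p_R),\qquad
\check\varphi_R(\eta)=\frac{|\eta_V|^2}{|\xi_V|^2}\,\check p\big(R(\eta_V-\xi_V)\big).
\]
These measures have bounded variation, $\check\varphi_R(\xi)=1$, and $|\check\varphi_R(\eta)|\le C\min\{1,|\eta|^2\}$. Let $Z(\eta)$ be the set of edges in $\mathcal E$ orthogonal to $\eta-\xi$. As $R\to\infty$, the right-hand side of~\eqref{eq:test} tends to $\mu\{Z\supset I\}$.

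If $I$ lies in a proper face, then $\varphi_R$ is supported in $\partial T$ and the left-hand side is zero. Otherwise $p$ is supported in $T$. The harmonic measure of $T$ is absolutely continuous on the facets, and $\xi$ is normal to none of them. By the Riemann--Lebesgue lemma $h(Rx)\to0$, locally uniformly in $T$, and so the left-hand side tends to one. By~\eqref{eq:euler}, both cases are expressed by
\[
\mu\{Z\supset I\}=\sum_{G:\ \mathcal E(G)\supset I}(-1)^{d-\dim G},
\]
where $G$ runs through the faces containing the origin and $\mathcal E(G)$ is the set of edges of $G$ at the origin.

Distinct faces $G$ have distinct sets $\mathcal E(G)$. Downward induction on $I$ therefore gives $\mu\{Z=\mathcal E(G)\}=(-1)^{d-\dim G}$ whenever $\dim G\ge1$. These sets are disjoint. On $\{Z=\mathcal E(G)\}$ we have $|\eta|\ge|\xi_{A_G}|$, and thus
\[
M\ge\sum_{G\ni0}|\xi_{A_G}|^s\ge\sum_{G\ni0}|\xi_{A_G}|^2 .
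\]
The average of $|\xi_{A_G}|^2$ over the unit sphere is $\dim G/d$. Each vertex lies in at least $\binom dk$ faces of dimension $k$, see~\cite[Chapt.~3]{Gru}. Hence $M\ge\sum_k\binom dk\frac kd=2^{d-1}$.
\end{proof}

\subsection{The loss of regularity on smooth domains}

On smooth domains we can measure by how much the link condition fails. The lower bound uses the Fourier decay of surface measure, as in Schwartz's counterexample to spectral synthesis~\cite{Schwartz}.

\begin{theorem}\label{thm:smooth}
Let $\Omega$ be a domain with $C^\infty$ boundary, and let $s>0$ and $t\ge0$. Problem~\eqref{eq:dirichlet} has a solution in $B^s_0(\Omega)$ for every $u\in B^{t-2}(\Omega)$ if and only if $t\ge s+(d-1)/2$.
\end{theorem}
\begin{proof}
Put $t_*=s+(d-1)/2$. Harmonic extension maps the Sobolev space $W^{l,2}(\partial\Omega)$ into $W^{l+1/2,2}(\Omega)$ for $l\ge0$, see~\cite{LiMa}. Fix $l>t_*$ and let $N=\jap\xi$. A Sobolev extension $g$ of $He_\xi$ to $\real^d$ then satisfies $\norm g{W^{1/2,2}}\le C$ and $\norm g{W^{l+1/2,2}}\le CN^l$. We split the Fourier integral at $|\eta|=N$ and apply the Cauchy--Schwarz inequality:
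\[
\norm{He_\xi}{B^s(\Omega)}\le C\big(N^{t_*}\norm g{W^{1/2,2}}+N^{t_*-l}\norm g{W^{l+1/2,2}}\big)\le CN^{t_*}.
\]
By (B3), $H$ maps $B^{t_*}(\Omega)$ into $B^s(\Omega)$. The sufficiency follows as in Lemma~\ref{lem:harmonic}.

For the necessity, let $x_0\in\partial\Omega$ have maximal Euclidean norm, so that the Gaussian curvature is positive there. Let $\nu$ be the inner unit normal and $\tau$ a unit tangent vector at $x_0$. Fix an integer $k\ge t_*$, and a smooth probability measure $\varphi$ on a small piece of $\partial\Omega$ around $x_0$. Then $|\check\varphi(\zeta)|\le C|\zeta|^{-(d-1)/2}$, see~\cite[Chapt.~VIII]{Stein}. For large $N$ the functional
\[
\ell_N(f)=\int e_{-N\tau}(x)\sum_{j=0}^k(-1)^j\binom kj f(x+j\nu/N)\,d\varphi(x)
\]
involves only values on $\Ob$. We have $\ell_N(e_\eta)=(1-e^{i\eta\cdot\nu/N})^k\,\check\varphi(\eta-N\tau)$ and $|\eta-N\tau|\ge|\eta\cdot\nu|$. Hence $|\ell_N(e_\eta)|\le CN^{-t_*}|\eta\cdot\nu|^s$, which gives
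\[
|\ell_N(f)|\le CN^{-t_*}\norm f{B^s(\Omega)},\qquad\ell_N(e_{N\tau})=0 .
\]

For $x\in\partial\Omega$ let $\nu_x$ be the inner normal and $\tau_x$ the tangential part of $\tau$. The functions $z\mapsto e_{-N\tau}(x)(He_{N\tau})(x+z/N)$ are harmonic and bounded by one in $N(\Omega-x)$, with boundary values $e_\tau$. By the exterior ball condition they are equicontinuous up to the boundary. So they converge to the bounded solution in the tangent half-space, which is $\exp(i\tau_x\cdot z-|\tau_x|\,\nu_x\cdot z)$. It follows that
\[
\ell_N(He_{N\tau})\to\int(1-q)^k\,d\varphi,\qquad q(x)=\exp(i\tau_x\cdot\nu-|\tau_x|\,\nu_x\cdot\nu).
\]
As $q(x_0)=e^{-1}$, the limit is not zero if the support of $\varphi$ is small. Thus $F(N^2e_{N\tau})=e_{N\tau}-He_{N\tau}$ has $B^s$-norm at least $cN^{t_*}$. If $F$ maps $B^{t-2}(\Omega)$ into $B^s(\Omega)$, the closed graph theorem bounds this norm by $CN^t$. Hence $t\ge t_*$.
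\end{proof}

\subsection{The Schr\"odinger equation and approximation by networks}

Finally, we transfer the classification to the equation studied in~\cite{CLLZ} and~\cite[Sect.~3.2.2]{LM}.

\begin{corollary}
Let $0<s<2$, and let $V\in B^0(\Omega)$ with $V\ge0$. The operator $-\Delta+V\colon B_0^s(\Omega)\to B^{s-2}(\Omega)$ is an isomorphism if and only if $\Omega$ is a convex polytope and $s<s_\Omega$.

On a convex polytope, let $u\in B^{-1}(\Omega)$ and $f\in B^1(\Omega)$. Then the problem $-\Delta y+Vy=u$, $y|_{\partial\Omega}=f|_{\partial\Omega}$, has a unique solution $y\in B^1(\Omega)$, and for every $n$ there is a sigmoidal network~\eqref{eq:nn} with
\[
\norm{y-g_n}{L^2(\Omega)}\le C(\Omega,V)\,n^{-1/2}\big(\norm u{B^{-1}(\Omega)}+\norm f{B^1(\Omega)}\big).
\]
\end{corollary}
\begin{proof}
The embedding $B^s(\Omega)\subset B^0(\Omega)$ is compact, by~\cite[Thm.~2.2.3]{Hor} applied to cut-off extensions. Since $B^0(\Omega)$ is an algebra contained in $B^{s-2}(\Omega)$, the operators $-\Delta$ and $-\Delta+V$ differ by a compact operator. Both are injective by the maximum principle. By the Fredholm alternative, one is an isomorphism exactly when the other is, and Theorem~\ref{thm:main} applies. For the second part we use $s=1<s_\Omega$ to solve for $y-f$, and apply Barron's theorem~\cite{Barron}.
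\end{proof}

\section{Discussion and conclusion}

We have shown that the link condition for the Dirichlet problem is a geometric property, and that it singles out the convex polytopes. This reverses the picture familiar from Sobolev spaces. Convex corners are compatible with Barron regularity, whereas curvature is not. On a ball the forward map gains $(5-d)/2$ orders, so for $d\ge6$ the solution can be less regular in the Barron scale than its source.

The obstruction does not come from the Laplacian. For $0<s\le1$, Theorems~\ref{thm:rigidity} and~\ref{thm:main} show that a Lipschitz domain admits a bounded linear extension of boundary values if and only if it is a convex polytope, and then harmonic extension is one. On any other Lipschitz domain, no linear scheme for imposing Dirichlet data exactly is stable in these norms.

Several questions remain. Corollary~\ref{cor:coretract} closes the route to interpolation through coretracts proposed in~\cite{LM}, but it does not exclude interpolation itself. For $d=2$ and $s\ge2$ we have only shown that the domain must be a convex polygon without obtuse angles. Theorems~\ref{thm:constant} and~\ref{thm:smooth} concern norms, and they do not by themselves bound the width of approximating networks from below. It would also be useful to have explicit upper bounds for $M$ in terms of the faces of the polytope, and a corresponding classification for Neumann conditions.

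\end{document}
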